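\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{One Snapshot of a Weakly Disordered Off-Critical Ising Ferromagnet\\
Determines Its Bond Distribution to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who fits one uniform coupling to a random-bond Ising model misses the
mean coupling at second order in the disorder strength $\delta$. We ask how much
of this bias can be removed when the bond distribution is unknown. We consider a
square lattice of $N$ independent, identically distributed ferromagnetic bonds,
confined to a known interval of small half-width $\delta$ and with variance of
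order $\delta^2$. Away from the clean critical temperature, we prove that the
local statistics of a single configuration determine every moment of the bond
distribution to every order in $\delta$, although each bond contributes only one
bit. A distribution with a bounded number of atoms is determined exactly.
Removing the bias reduces the agreement between independent learners. We bound
this trade-off for all learners at weak disorder, at every temperature including
the critical one. Off criticality, when $N$ is a large fixed power of $1/\delta$,
the bound is nearly attained: the optimal one-snapshot error in the mean coupling
is $N^{-1/4}$, up to powers of $\delta$ that depend only on the shape of the
distribution. Two further results hold for bounded ferromagnetic disorder of any
strength at any temperature. Order $\ln N$ snapshots are necessary and sufficient
for a worst-case error of order $N^{-1/2}$. One snapshot in a known, positive,
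slowly varying nonuniform field recovers the whole distribution as $N\to\infty$.
\end{abstract}

\maketitle

\section{INTRODUCTION}

The inverse Ising problem asks for the interactions of a system given its
equilibrium configurations~\cite{NZB}. Two regimes are well understood. With many
configurations, every bond of a sparse model can be learned~\cite{VMLC}. With one
configuration, a model with few parameters can be learned~\cite{Chatterjee,DDDK}.
A disordered material imaged once belongs to neither regime. It has as many
unknown couplings as bonds, and the object of interest is their distribution.

Ashraf~\cite{Ashraf} studied students who fit a single uniform coupling to a
random-bond teacher. The spread of their answers, called the consensus width,
shrinks with the size of the lattice. Their common answer, however, misses the
mean coupling by a bias of order $\delta^2$, where $\delta$ is the disorder
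strength. That work asks how reproducibility and accuracy trade against each
other. It proposes correcting the bias from the samples themselves, and suggests
that few configurations would then suffice near criticality.

There is an evident obstacle. On a tree the bond variables are independent, and
one configuration depends on the distribution of the reduced coupling $K$ only
through $\E\tanh K$. No student can then remove the bias. With $M$ configurations
one learns $M$ moments and no more, as for binomial mixtures~\cite{TKV} and short
panels in econometrics~\cite{CFHN,DDL}. Binary responses do identify a full
distribution when they come with an observed continuous covariate~\cite{FKRB},
but a spin configuration supplies none.

Earlier approaches to the disorder distribution use approximations or richer
data. Yasuda and Obuchi~\cite{YO} estimate the variance of the couplings of a
fully connected model by the replica method and a Plefka expansion. Paul,
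Schuster and Alicea~\cite{PSA} recover moments of the disorder of a quantum magnet
from high-temperature dynamical structure factors. We know of no rigorous result
recovering the bond distribution from one static configuration at one
temperature.

We show that the loops of the square lattice supply the missing covariate. The
response of a bond depends on the couplings around it. These are hidden, but each
is correlated with the nearby spins. Correlating a bond with other bonds
therefore measures derivatives of its averaged response, and these derivatives
contain all the moments. Ferromagnetic positivity prevents the contributions of
different bonds from canceling.

We first prove that, for weak nondegenerate disorder in a known interval and away
from the critical temperature, one snapshot fixes the moments to all orders in
$\delta$ (Theorem~\ref{t:id}). Under the same assumptions we construct students
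with bias of arbitrarily high order (Theorem~\ref{t:student}). We then show that,
at weak disorder and any temperature, such accuracy forces a large consensus
width (Theorem~\ref{t:trade}). Finally, we allow disorder of any bounded
strength, using either logarithmically many snapshots (Theorem~\ref{t:log}) or a
weak known field (Theorem~\ref{t:field}).

\section{Model and data}

The lattice is the $L\times L$ torus, with $N=2L^2$ bonds. We write
$\sigma_A=\prod_{i\in A}\sigma_i$, so that $\sigma_e=\sigma_i\sigma_j$ for a bond
$e=\{i,j\}$. A teacher is the Boltzmann distribution
\begin{equation}
\mu_K(\sigma)=\frac1{Z(K)}\exp\Big(\sum_eK_e\sigma_e\Big),
\qquad K_e=\beta J_e=K_0+\delta\xi_e,\qquad 0<\delta<K_0 .
\end{equation}
The $\xi_e$ are independent with a common law $\rho$ on $[-1,1]$, which we call
the \emph{shape}. The model of Ref.~\cite{Ashraf} has the uniform shape. Thermal
averages and covariances are written $\langle F\rangle_K$ and
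$\langle F;F'\rangle_K$, and $\E_\rho$ averages over both spins and disorder. The
clean critical point is $K_c=\frac12\ln(1+\sqrt2)$.

A student knows $K_0$ and $\delta$ but not $\rho$. It receives $M$ independent
snapshots of one teacher and returns an arbitrary function $\hat K$ of them. Its
target is the mean coupling $\bar K(\rho)=\E_\rho K_e$. As in Ref.~\cite{Ashraf},
its bias and variances are
\begin{equation}
b=\E_\rho\hat K-\bar K(\rho),\qquad
V_{\rm samples}=\E_\rho\Var(\hat K\mid K)\ \le\
V_{\rm consensus}=\Var_\rho\hat K .
\end{equation}

The pattern statistics of one snapshot are the spatial averages
$\hat\sigma_A=L^{-2}\sum_v\sigma_{A+v}$, where $A$ runs over the subsets of even
size of the window $\{0,\dots,R\}^2$. Through them, two shapes differ by
\begin{equation}
D_R(\rho,\rho')=\max_A\big|\E_\rho\sigma_A-\E_{\rho'}\sigma_A\big| .
\end{equation}

Let $\kappa_n$ denote the cumulants of a shape. For integers $p,q\ge1$, a weakly
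compact set $\mathcal R$ of shapes is \emph{$(p,q)$-regular} if each member has
$\kappa_2>0$ and has no $q$ consecutive zeros among $\kappa_2,\dots,\kappa_p$.
Two examples matter.
\begin{enumerate}
\item The set of all shapes with variance at least $v>0$ is $(p,p)$-regular.
\item If $\rho_*$ is not a point mass, there is a finite $q=q(\rho_*)$ such that
its entire sequence $\kappa_2,\kappa_3,\dots$ has no $q$ consecutive zeros
(Appendix~\ref{a:moments}). For each $p$, a small closed neighborhood of $\rho_*$
is then $(p,q)$-regular, with $q$ independent of $p$. For the uniform shape
$q=2$, since its even cumulants are nonzero multiples of Bernoulli numbers.
\end{enumerate}

We say that $\rho'-\rho$ \emph{changes sign at most $p$ times} if its product
with some $\pm\prod_{i=1}^n(\xi-z_i)$, with $n\le p$ and $z_i\in[-1,1]$, is a
nonnegative measure. Repeated $z_i$ are allowed.

\section{Single-bond framework}

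\subsection{The response function}

Let $u=\langle\sigma_e\rangle_{K_0}$ be the bond correlation of the clean torus,
so that $\tanh K_0\le u\le1$. Let $K^f$ be $K$ with the coupling of $f$ reset to
$K_0$, and put
\begin{equation}\label{e:tau}
x_f=\langle\sigma_f\rangle_{K^f}-u,\qquad
\tau_f=\frac{t_f}{1+ut_f},\qquad t_f=\tanh(\delta\xi_f).
\end{equation}
The variable $x_f$ depends only on the other bonds. Restoring $K_f$ multiplies
the Boltzmann weight by a constant times $1+t_f\sigma_f$. Hence
\begin{equation}\label{e:single}
\frac{\mu_K(\sigma)}{\mu_{K^f}(\sigma)}=\frac{1+\tau_f(\sigma_f-u)}{1+\tau_fx_f},
\qquad
\langle F\rangle_K=\langle F\rangle_{K^f}
+\frac{\tau_f}{1+\tau_fx_f}\langle F;\sigma_f\rangle_{K^f}.
\end{equation}
This dependence on one bond is classical~\cite{FG}, and $\tau$ is the scattering
amplitude of coherent-potential theory~\cite{Soven}. For $\delta\le\frac12$ we
have $|\tau|\le2\delta$ and $\tau=\delta\xi+O(\delta^2)$. The inverse relation is
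\begin{equation}\label{e:phi}
\delta\xi=\varphi(\tau)=\frac12\ln\frac{1+(1-u)\tau}{1-(1+u)\tau}.
\end{equation}

Given two shapes, let $\rho_s=(1-s)\rho+s\rho'$. Differentiating the product law
in $s$ and using Eq.~\eqref{e:single} gives the exact identity
\begin{equation}\label{e:interp}
\E_{\rho'}F-\E_\rho F=\int_0^1\!ds\sum_f
\E_{\rho_s}\big[g(x_f)\,\langle F;\sigma_f\rangle_{K^f}\big],
\end{equation}
where
\begin{equation}
g(x)=\int\frac{\tau}{1+\tau x}\,d(\rho'-\rho)=\sum_{k\ge1}\Delta_k(-x)^{k-1},
\qquad \Delta_k=\int\tau^k\,d(\rho'-\rho).
\end{equation}
Off criticality the lattice samples $g$ at arguments of order $\delta$, so the
natural coefficients are
\begin{equation}\label{e:ak}
a_k=\delta^{k-1}\Delta_k,\qquad |a_k|\le2^{k+1}\delta^{2k-1}.
\end{equation}

\subsection{Correlation estimates}

We need the following consequences of known results. They are derived in
Appendix~\ref{a:corr}. A \emph{rung} is a bond $\{(0,n),(1,n)\}$, and $d$ is the
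distance in the maximum norm.

\begin{lemma}\label{l:corr}
Let $K_0>0$, let $\delta$ be small enough in terms of $K_0$, and let
$K\in[K_0-\delta,K_0+\delta]^N$ be arbitrary.
\begin{enumerate}
\item[(i)] If $K_0\ne K_c$, then
$0\le\langle\sigma_A;\sigma_{A'}\rangle_K\le Ce^{-c\,d(A,A')}$ for even sets
$A,A'$. The constants $C,c>0$ depend only on $K_0$ and the diameter of $A$.
\item[(ii)] The limit
$\chi_{ef}=\lim_{L\to\infty}\langle\sigma_e;\sigma_f\rangle_{K_0}$ exists and
tends to zero as $d(e,f)\to\infty$. It is strictly positive if $e$ and $f$ are
rungs.
\item[(iii)] If $L\ge\delta^{-2}$, then $|\langle\sigma_e\rangle_K-u|\le\omega$,
where $\omega=C\delta\ln(1/\delta)$ and $C$ depends only on $K_0$.
\end{enumerate}
\end{lemma}

\section{Results}

\subsection{Recovery of the bond distribution}

\begin{theorem}\label{t:id}
Let $K_0>0$ with $K_0\ne K_c$, and let $\mathcal R$ be $(p,q)$-regular. There are
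$R,L_0,C,\delta_0>0$ such that the following hold for all $L\ge L_0$,
$\delta\le\delta_0$, $\rho\in\mathcal R$, and all shapes $\rho'$.
\begin{enumerate}
\item[(a)] For $1\le n\le p$,
\begin{equation}\label{e:main}
\Big|\int(\delta\xi)^n\,d(\rho'-\rho)\Big|
\le C\Big(\sqrt{\delta^{-q}D_R(\rho,\rho')}+\delta^{p+1}\Big).
\end{equation}
\item[(b)] If $\rho'-\rho$ changes sign at most $p$ times, then
$|\bar K(\rho')-\bar K(\rho)|\le C\delta^{-p-q}D_R(\rho,\rho')$, and
$D_R(\rho,\rho')=0$ implies $\rho'=\rho$.
\end{enumerate}
At $K_0=K_c$ the same holds with $C$ and $\delta_0$ depending also on $L$.
\end{theorem}

Since $p$ is arbitrary, part (a) says that the one-snapshot statistics fix each
moment to every order in $\delta$. Nothing is assumed about the competing shape
$\rho'$. Part (b) is exact at fixed small $\delta$. If $\rho$ has at most $p/2$
atoms $z_i$, the polynomial $\prod(\xi-z_i)^2$ shows that (b) applies to
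\emph{every} $\rho'$. Part (b) also separates uniform distributions on different
intervals, whose difference changes sign at most twice.

The theorem rests on the following estimate, proved in Appendix~\ref{a:key}.

\begin{proposition}\label{p:key}
In the setting of Theorem~\ref{t:id} there is $\Gamma\ge1$, depending only on
$K_0$ (and on $L$ if $K_0=K_c$), such that
\begin{equation}\label{e:key}
a:=\max_{k\le p}|a_k|\le
C\Big(\delta^{-q-1}D_R(\rho,\rho')+\sum_{k>p}\Gamma^k|a_k|\Big).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:id}]
The function $\varphi$ is analytic and bounded by $1$ on $|\tau|\le\frac14$. By
Cauchy's estimate, the left side of Eq.~\eqref{e:main} is at most
$\sum_k4^k|\Delta_k|$. The terms with $k>p$ contribute $O(\delta^{p+1})$. By
Eq.~\eqref{e:ak}, the sum in Eq.~\eqref{e:key} is $O(\delta^{2p+1})$. For
$k\le p$ we therefore have
\[
\Delta_k^2\le2(2\delta)^k|\Delta_k|=2^{k+1}\delta|a_k|
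\le C\big(\delta^{-q}D_R+\delta^{2p+2}\big),
\]
which proves (a).

Under the hypothesis of (b), Appendix~\ref{a:moments} gives
\begin{equation}\label{e:tail}
|a_k|\le C4^k\delta^{2(k-p)}a\qquad(k>p).
\end{equation}
The sum in Eq.~\eqref{e:key} is then $O(\delta^2a)$ and can be absorbed on the
left. Thus $a\le C\delta^{-q-1}D_R$, and
$\sum_k4^k|\Delta_k|\le C\delta^{1-p}a\le C\delta^{-p-q}D_R$. If $D_R=0$, all
moments of the bounded variable $\tau$ agree, so $\rho'=\rho$.
\end{proof}

\subsection{Students with bias of arbitrarily high order}

For $\Lambda>0$, define a one-snapshot student by
\begin{equation}\label{e:student}
\hat K=\min_{\rho'}\Big[\bar K(\rho')
+\Lambda\max_A\big|\hat\sigma_A-\E_{\rho'}\sigma_A\big|\Big],
\end{equation}
where the minimum is over all shapes.

\begin{theorem}\label{t:student}
In the setting of Theorem~\ref{t:id} with $K_0\ne K_c$, let
$\epsilon\ge\delta^p$ and $\Lambda=\delta^{-q}/\epsilon$. For all
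$\rho\in\mathcal R$,
\begin{equation}\label{e:upper}
\sqrt{V_{\rm consensus}}\le\frac{C\delta^{-q}}{\epsilon\sqrt N},\qquad
|b|\le C\epsilon+\frac{C\delta^{-q}}{\epsilon\sqrt N}.
\end{equation}
In particular, $\epsilon=\delta^p+\delta^{-q/2}N^{-1/4}$ gives a
root-mean-square error of at most $C(\delta^p+\delta^{-q/2}N^{-1/4})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:corr}(i), $\hat\sigma_A$ has thermal variance at most $C/N$, and
changing one coupling moves its thermal mean by at most $C/N$. The Efron--Stein
inequality then gives $\Var_\rho\hat\sigma_A\le C/N$.

Let $K^*$ be the value of Eq.~\eqref{e:student} when each $\hat\sigma_A$ is
replaced by $\E_\rho\sigma_A$. Taking $\rho'=\rho$ shows that
$K^*\le\bar K(\rho)$. Equation~\eqref{e:main} with $n=1$ gives
$|\bar K(\rho')-\bar K(\rho)|\le C\epsilon+\Lambda D_R(\rho,\rho')$, so
$K^*\ge\bar K(\rho)-C\epsilon$. Finally,
$|\hat K-K^*|\le\Lambda\max_A|\hat\sigma_A-\E_\rho\sigma_A|$, and the right side
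has root-mean-square at most $C\Lambda/\sqrt N$.
\end{proof}

On a large lattice, each factor gained in the bound on the bias is lost in the
bound on the width. We now show that this exchange cannot be avoided.

\subsection{Trade-off between consensus and accuracy}

Fix any shape $\rho_*$. Let $\mathcal N$ be the set of shapes within
Wasserstein-1 distance $4\delta$ of it. For a given student, put
$B=\sup_{\mathcal N}|b|$ and $W=\sup_{\mathcal N}\sqrt{V_{\rm samples}}$.

\begin{theorem}\label{t:trade}
For every $K_0>0$, including $K_c$, and every $\eta>0$, there is $\delta_0>0$
with the following property. For $\delta\le\delta_0$, $L\ge\delta^{-2}$ and
$M\ge1$, every student with $M$ snapshots satisfies
\begin{equation}\label{e:trade}
B\ \ge\ \left(\frac{\delta^{M+3}}{\max(1,\sqrt N\,W)}\right)^{1+\eta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:trade}. It combines moment matching~\cite{LNS}
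with the Cram\'er--Rao approach to bias--variance bounds~\cite{Low,DSH}. The
additional point is that the specific heat, which controls the information, is
integrable in the mean coupling. For this reason the bound survives at
criticality.

\begin{corollary}
Let $K_0\ne K_c$, let $\rho_*$ not be a point mass, and put $q=q(\rho_*)$. Let
$\mathcal E$ be the infimum, over one-snapshot students, of the worst
root-mean-square error on $\mathcal N$. If $\delta\to0$ and
$N=\delta^{-\alpha+o(1)}$ with fixed $\alpha>8$, then
\begin{equation}
\delta^{2+o(1)}N^{-1/4}\le\mathcal E\le C\delta^{-q/2}N^{-1/4}.
\end{equation}
\end{corollary}

\begin{proof}
For the upper bound, take $p>\alpha/4$ in Theorem~\ref{t:student}. For small
$\delta$ the set $\mathcal N$ lies in a $(p,q)$-regular neighborhood of
$\rho_*$. For the lower bound, a student with worst error $E$ has $B,W\le E$.
Since $\alpha>8$, Eq.~\eqref{e:trade} with small $\eta$ excludes $\sqrt NE\le1$.
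It then gives $E^{2+\eta}\ge(\delta^4N^{-1/2})^{1+\eta}$. Let $\eta\to0$.
\end{proof}

The powers $2$ and $q/2$ do not depend on $\alpha$. The optimal exponent in $N$
therefore tends to $1/4$ as $\alpha\to\infty$.

\subsection{The number of snapshots needed for both}

An observer who sees all the bonds estimates $\bar K$ with error of order
$N^{-1/2}$. The next result says when a student can match this.

\begin{theorem}\label{t:log}
Fix any interval $I=[K_-,K_+]$ with $0\le K_-<K_+<\infty$, and let the couplings
be independent with an unknown common law on $I$. There are $c,C>0$, depending
only on $I$, such that the following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $M\le c\ln N$, no student has worst-case root-mean-square error
$O(N^{-1/2})$.
\item[(b)] If $M\ge C\ln N$, there is a student that differs from
$N^{-1}\sum_eK_e$ by $o(N^{-1/2})$ in root-mean-square, uniformly over
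$K\in I^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Theorem~\ref{t:trade} with $\eta=1$ to a fixed small subinterval
of $I$. If $B$ and $W$ are $O(N^{-1/2})$, then $\delta^{2M+6}=O(N^{-1/2})$, which
fails for small $c$.

For (b), consider the $n_i$ snapshots in which the four neighbors of site $i$
agree with each other. Let $n_i^+$ and $n_i^-$ count those in which $\sigma_i$
agrees and disagrees with them. Given all other spins, $n_i^+$ is binomial with
success probability $P_i$, where $\ln[P_i/(1-P_i)]=2\sum_{e\ni i}K_e$. We replace
logarithms of counts by harmonic numbers $H_n=\sum_{j\le n}1/j$, a device known
from entropy estimation~\cite{Grassberger}:
\[
\hat K=\frac1{4N}\sum_i\big(H_{n_i^+}-H_{n_i^-}\big)
=\frac1N\sum_eK_e+\frac1{4N}\sum_iY_i,\qquad
Y_i=H_{n_i^+}-H_{n_i^-}-\ln\frac{P_i}{1-P_i}.
\]
A binomial variable $X$ with parameters $(n,P)$ has
$\E H_X=\sum_{j\le n}[1-(1-P)^j]/j$. Since $P_i$ is bounded away from $0$ and
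$1$, the conditional mean of $Y_i$ is $O(e^{-c'n_i})$. Its conditional second
moment is $O(1/(n_i+1))$. Indeed,
$Y_i=O((|n_i^+-n_iP_i|+1)/(n_i+1))$ outside an event of probability
$O(e^{-c'n_i})$, and $Y_i=O(\ln(n_i+2))$ always.

The count $n_i$ is itself binomial, with $M$ trials and success probability
bounded below. For distinct nonadjacent sites $i,j$, the variables $Y_i,Y_j$ are
independent given the spins at all other sites. Hence
$\langle Y_i^2\rangle=O(1/M)$ and, for such pairs,
$\langle Y_iY_j\rangle=O(e^{-c''M})$. The mean-square error is thus
$O(1/(MN)+e^{-c''M})$, which is $o(1/N)$ for large $C$.
\end{proof}

\subsection{Strong disorder in a weak field}

The restrictions on temperature and disorder strength disappear if the snapshot
is taken in a known nonuniform field, however weak.

\begin{theorem}\label{t:field}
Let the couplings be independent with an unknown law $\nu$ on a known interval
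$[0,K_+]$. Apply the reduced field $h(i_1/L)$ at site $(i_1,i_2)$, where $h$ is a
known, continuous, positive and nonconstant function on $[0,1]$. There is an
estimator based on one snapshot that converges weakly to $\nu$, in probability,
as $L\to\infty$.
\end{theorem}

\begin{proof}
First take a uniform field $h$, and put $z=e^{-2h}$ and $y_e=e^{-2K_e}$. Then
$Z=e^{hL^2+\sum K_e}\,\Xi(z)$, where
$\Xi(z)=\sum_Uz^{|U|}\prod_{e\in\partial U}y_e$ and $U$ is the set of minus
spins. Write $L^{-2}\E\ln\Xi=\sum_{k\ge1}c_k(\nu)z^k$. Each Mayer coefficient
$c_k$ is a polynomial in the moments of $y$ and is independent of $L$ for large
$L$. The zeros of $\Xi$ lie on the unit circle~\cite{LY}, so $|c_k|\le1/k$. The
limit $\psi_\nu(z)$ is therefore analytic for $|z|<1$ and continuous in $\nu$.

Let $\nu'\ne\nu$, and let $k$ be the least index with
$\int y^kd(\nu'-\nu)\ne0$. As a function of $y_e$, the polynomial $\Xi$ is
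proportional to $1+y_ew_e(z)$, with $w_e(0)=0$ and $w_e'(0)>0$. Interpolating as
in Eq.~\eqref{e:interp} gives
\[
c_k(\nu')-c_k(\nu)=\frac{2(-1)^{k-1}}k\int y^kd(\nu'-\nu)
\int_0^1\E_{\nu_s}\big[w_e'(0)^k\big]ds\ne0 .
\]
By analyticity, the magnetization $m_\nu(h)=1-2z\psi_\nu'(z)$ on any interval of
positive fields determines $\nu$.

For a piecewise continuous profile bounded away from zero, cutting the torus
into large blocks shows that $L^{-2}\ln Z$ converges in probability to
$\int_0^1[h(x)+2\bar K+\psi_\nu(e^{-2h(x)})]\,dx$. Perturb the profile by a small
constant on $[0,t]$ and apply Chernoff's bound. This gives
\[
L^{-2}\sum_{i:\,i_1\le tL}\sigma_i\longrightarrow\int_0^tm_\nu(h(x))\,dx
\]
in probability. The convergence is uniform in $t$, since both sides are
Lipschitz up to $O(1/L)$. The limit is a continuous injective function of $\nu$,
which ranges over a compact set. The law whose limit is closest to the data in
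the supremum norm therefore converges to $\nu$.
\end{proof}

\section{Conclusion and Discussion}

On the square lattice, at weak disorder and off criticality, the second-order
bias of a uniform fit can be removed to any order from a single snapshot. The
cost is a loss of consensus, and the best balance has exponent $1/4$ when $N$ is
a large power of $1/\delta$. When the bond distribution is unknown, criticality
does not remove this cost. Reaching error $N^{-1/2}$ takes order $\ln N$
snapshots at every temperature.

Both loops and independence are needed. Trees were discussed in the
Introduction. If instead the product law of the bonds is reweighted by $Z(K)$, as
for annealed disorder~\cite{TB}, one snapshot has exactly the law of a uniform
Ising model.

Two questions remain open. In zero field and at fixed $\delta$, we have not shown
that two \emph{arbitrary} shapes with the same statistics are equal.
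Theorem~\ref{t:id} shows only that they agree to all orders, and that their
difference must change sign more and more often as $\delta\to0$. At $K_c$, our
positive zero-field result for one snapshot is not uniform in $L$. In addition,
the constants of Theorem~\ref{t:id} come from compactness, and we make no claim
about the computational cost of Eq.~\eqref{e:student}.

\appendix

\section{Proof of the correlation estimates}\label{a:corr}

We use the Griffiths--Ginibre inequalities~\cite{Ginibre} and the random-cluster
representation, with its monotonicity and planar duality~\cite{Grimmett}. We also
use two facts about the clean model. First, the wired probability that the center
of a box of radius $r$ is joined to its boundary decays exponentially in $r$
below $K_c$~\cite{DRT}, and tends to zero at $K_c$~\cite{Yang}. Second, the
infinite-volume energy is continuous, and its derivative has only a logarithmic
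singularity, at $K_c$~\cite{Onsager}.

\emph{Part (i).} Take a box of radius $r$ around $A$ that avoids $A'$. Let
$\langle\cdot\rangle^+_r$ and $\langle\cdot\rangle^0_r$ be its plus and free
states. The mean of $\sigma_A$ given any exterior spins is at most
$\langle\sigma_A\rangle^+_r$, and its unconditional mean is at least
$\langle\sigma_A\rangle^0_r$. Conditioning on $\sigma_{A'}=1$ gives
\begin{equation}\label{e:sandwich}
0\le\langle\sigma_A;\sigma_{A'}\rangle_K
\le2\big(\langle\sigma_A\rangle^+_r-\langle\sigma_A\rangle^0_r\big).
\end{equation}
Let $\delta\le|K_0-K_c|/2$. If $K_0<K_c$, condition on the boundary cluster of
the wired measure. Off that cluster the measure is free on a subgraph. So the
difference in Eq.~\eqref{e:sandwich} is at most the probability that $A$ is
joined to the boundary. If $K_0>K_c$, condition on the outermost open circuit
around $A$ in the free measure. Inside it the measure is wired on a smaller
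domain. So the difference is at most the probability of a dual path from the
smallest box containing $A$ to the boundary. In both cases, comparison with a
clean subcritical model gives the bound $Ce^{-cr}$.

\emph{Part (ii).} The same argument shows that the difference in
Eq.~\eqref{e:sandwich} tends to zero for every clean model, including the
critical one. This gives the existence and decay of $\chi_{ef}$. For positivity,
take two independent copies $\sigma,\sigma'$ and put
$\vartheta_i=\sigma_i\sigma_i'$. Given $\vartheta$, the spins $\sigma$ form a
ferromagnet with couplings $K_0(1+\vartheta_e)$, and
\[
\langle\sigma_e;\sigma_f\rangle_{K_0}=\tfrac12\,
\E\big[(1-\vartheta_e)(1-\vartheta_f)
\langle\sigma_e\sigma_f\rangle_{K_0(1+\vartheta)}\big].
\]
The integrand is nonnegative. Let $e,f$ be rungs $v$ rows apart. Consider the
event that $\vartheta=1$ on the left vertical segment joining them and
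$\vartheta=-1$ on the right one. Its probability is bounded below uniformly in
$L$, and on it the integrand is at least $4(\tanh2K_0)^{2v}$.

\emph{Part (iii).} Let $f_L=N^{-1}\ln Z$ for the clean torus. It is convex in the
coupling, and $|f_L-f_\infty|\le C/L$ near $K_0$. Monotonicity and convexity give
\[
|\langle\sigma_e\rangle_K-u|\le f_L'(K_0+\delta)-f_L'(K_0-\delta)
\le f_\infty'(K_0+2\delta)-f_\infty'(K_0-2\delta)+\frac C{L\delta}
\le C\delta\ln\frac1\delta .
\]

\section{Proof of Proposition~\ref{p:key}}\label{a:key}

Assume first that $K_0\ne K_c$. Integrating along the segment from the clean
couplings to $K^f$ gives
\begin{equation}\label{e:x}
\frac{x_f}\delta=\sum_{e\ne f}\xi_e\int_0^1
\langle\sigma_f;\sigma_e\rangle_{K_0+t(K^f-K_0)}\,dt .
\end{equation}
By Lemma~\ref{l:corr}(i), $|x_f|\le\Gamma\delta$ for some $\Gamma\ge1$ depending
only on $K_0$. Likewise, each fixed even correlation is within $O(\delta)$ of its
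clean value. Dominated convergence in Eq.~\eqref{e:x} then shows that
\begin{equation}\label{e:X}
x_f/\delta\longrightarrow X_f:=\sum_{e\ne f}\chi_{fe}\xi_e
\end{equation}
uniformly in $\xi$ as $\delta\to0$ and $L\to\infty$. Here we identify the torus
with a box centered at the origin of $\mathbb Z^2$.

\subsection{A limiting polynomial}

Suppose the proposition fails. Then there is a sequence with $\delta\to0$,
$R\to\infty$, $L\ge2R$ and $a>0$, along which
\begin{equation}\label{e:contra}
\frac{D_R}{a\,\delta^{q+1}}\to0,\qquad \frac1a\sum_{k>p}\Gamma^k|a_k|\to0 .
\end{equation}
Pass to a subsequence on which both shapes converge weakly and $a_k/a$ converges
for each $k\le p$. Then $g(\delta y)/a\to G(y)$ uniformly for $|y|\le\Gamma$,
where $G$ is a nonzero polynomial of some degree $j\le p-1$.

The ratio $|a_{j+1}|/a$ stays bounded below, so Eq.~\eqref{e:ak} gives
$a=O(\delta^{2j+1})$. For $k\le j$ it follows that
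$\delta^{-k}|\Delta_k|\le\delta^{1-2k}a\to0$. Thus \emph{the two limiting shapes
have the same first $j$ moments}. Write $\E_s$ and $\kappa_n(s)$ for the
expectation and cumulants of their mixture with weights $1-s$ and $s$. Put
$\kappa_n=\kappa_n(0)$. These are the cumulants of a member of $\mathcal R$.

\subsection{Probes}

For a bond $e=\{i,i'\}$, define the even local observable
\[
F_e=\frac{\sigma_e}{4\,\mu_{K_0}(\sigma_i,\sigma_{i'}\mid\text{other spins})}
-\delta\kappa_1 .
\]
Dividing out a local Boltzmann weight is the idea of interaction
screening~\cite{VMLC}. Let $\tilde F_e$ be the conditional mean of $F_e$ under
$\mu_K$, given the other spins. It is an even function of the six neighboring
spins and a smooth function of the seven couplings touching $e$. At the clean
point it equals $-\delta\kappa_1$. Its derivative there in $K_f$, for $f$
touching $e$, is
$\frac14\sum_{\sigma_i,\sigma_{i'}}\sigma_e\sigma_f=\mathbf 1_{f=e}$. Hence
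\[
\tilde F_e=\delta(\xi_e-\kappa_1)+O(\delta^2),\qquad
\partial\tilde F_e/\partial K_f=\mathbf 1_{f=e}+O(\delta).
\]

Call a set $S$ of rungs \emph{admissible} if $1\le|S|\le q+2$ and its members are
at least two rows apart. Put $F_S=\prod_{e\in S}F_e$ and
$\tilde F_S=\prod_{e\in S}\tilde F_e$. The Markov property gives
$\langle F_S\rangle_K=\langle\tilde F_S\rangle_K$. Differentiating in $K_f$,
\[
\langle F_S;\sigma_f\rangle_K=\langle\partial\tilde F_S/\partial K_f\rangle_K
+\langle\tilde F_S;\sigma_f\rangle_K .
\]
The first term vanishes unless $f$ touches $S$. In the second, $\tilde F_S$ is an
even local function of size $O(\delta^{|S|})$, so Lemma~\ref{l:corr}(i) applies.
With constants depending on $S$, we obtain
\begin{equation}\label{e:probe}
\langle F_S;\sigma_f\rangle_{K^f}=\delta^{|S|-1}\Big[\mathbf 1_{f\in S}
\prod_{e\in S\setminus f}(\xi_e-\kappa_1)+O\big(\delta e^{-c\,d(f,S)}\big)\Big].
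\end{equation}

Fix $S$, insert $F_S$ in Eq.~\eqref{e:interp}, and divide by $a\delta^{|S|-1}$.
For large $R$ a translate of $F_S$ is supported in the window, so the left side
is $O(D_R/(a\delta^{q+1}))$ and tends to zero. On the right, $g(x_f)/a$ is
bounded, so the errors in Eq.~\eqref{e:probe} sum to $O(\delta)$. By
Eq.~\eqref{e:X},
\begin{equation}\label{e:star}
\int_0^1\!ds\sum_{e\in S}
\E_s\Big[G(X_e)\prod_{f\in S\setminus e}(\xi_f-\kappa_1)\Big]=0 .
\end{equation}
If $j=0$, a single rung gives $G=0$, a contradiction. So $j\ge1$, and
$\kappa_1(s)=\kappa_1$ for all $s$.

We now use the cumulant expansion (see, e.g., Ref.~\cite{KKP}). For a polynomial
$P$ it reads
\[
\E[(\xi-\kappa_1)P(\xi)]=\sum_{i\ge1}\frac{\kappa_{i+1}}{i!}\,\E P^{(i)}(\xi),
\]
as follows by differentiating $\ln\E e^{z\xi}$. Put $\gamma_n=\E_sG^{(n)}(X_e)$.
This does not depend on $s$, because the first $j$ moments agree. It does not
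depend on the rung $e$, by translation invariance. Moreover $\gamma_j\ne0$, and
$\gamma_n=0$ for $n>j$. Applying the expansion to each $\xi_f$ turns
Eq.~\eqref{e:star} into
\begin{equation}\label{e:alg}
\sum_{e\in S}\ \sum_{(i_f)}\gamma_{\sum_f i_f}\int_0^1\!ds
\prod_{f\in S\setminus e}\frac{\kappa_{i_f+1}(s)}{i_f!}\,\chi_{ef}^{\,i_f}=0
\end{equation}
for every admissible $S$ with $|S|\ge2$. The inner sum is over integers
$i_f\ge1$, one for each $f\in S\setminus e$, and has finitely many nonzero terms.
We call $e$ the center of a term.

\subsection{Absence of cancellation}

We first choose an integer $l$ with $0\le l\le q$ such that the polynomial
\[
P(y)=\sum_{i=1}^{j-l}\frac{\gamma_{i+l}\,y^i}{i!}
\int_0^1\kappa_2(s)^l\,\kappa_{i+1}(s)\,ds
\]
is nonzero. If $j=1$, take $l=0$ and use $\kappa_2(s)\ge(1-s)\kappa_2$. If
$j\ge2$, let $m$ be the largest index in $\{2,\dots,j\}$ with $\kappa_m\ne0$, and
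take $l=j-m+1$. Regularity gives $l\le q$. Cumulants of order at most $j$ do not
depend on $s$, so the leading coefficient of $P$ is
$\gamma_j\kappa_2^l\kappa_m/(m-1)!\ne0$.

Fix $v\ge2$. For large $t$, let $S'$ consist of the rungs at heights
$0,t,\dots,lt$. For $h\in S'$ put $w_h=\prod_{h'\in S'\setminus h}\chi_{hh'}$.
Choose $e\in S'$ with the largest $w_e$. Let $f$ be the rung $v$ rows above $e$,
put $w_f=\prod_{h\in S'\setminus e}\chi_{fh}$, and let $S=S'\cup\{f\}$. This set
is admissible. By Lemma~\ref{l:corr}(ii), $w_e$ and $w_f$ are positive.

Now let $t\to\infty$ in Eq.~\eqref{e:alg}. The number $\chi_{ef}$ depends only on
$v$, and all other covariances between members of $S$ tend to zero.
\begin{itemize}
\item A term centered at $h\in S'\setminus e$ is $O(w_h\chi_{hf})$, which is
$o(w_e)$.
\item The terms centered at $e$ with $i_h=1$ for all $h\in S'\setminus e$ sum to
$w_eP(\chi_{ef})$. The other terms centered at $e$ are $o(w_e)$.
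\item Likewise, the terms centered at $f$ sum to $w_fP(\chi_{ef})+o(w_f)$.
\end{itemize}
Dividing by $w_e+w_f$ gives $P(\chi_{ef})=0$. As $v\to\infty$, the numbers
$\chi_{ef}$ are positive and tend to zero, so they take infinitely many values.
Thus $P=0$, a contradiction.

\subsection{The critical point}

Let $K_0=K_c$. Take $\Gamma=N$, which is allowed by Eq.~\eqref{e:x}. If the
proposition fails, then for each $R$ there is $L\ge2R$ for which no $C$ and
$\delta_0$ work. Repeat the first two steps with this $L$ fixed and $\delta\to0$.
All sums over bonds are finite, so no decay estimate is needed.

We obtain a degree $1\le j\le p-1$, two shapes with the same first $j$ moments,
the first in $\mathcal R$, and a nonzero vector $(\gamma_1,\dots,\gamma_j)$. They
satisfy Eq.~\eqref{e:alg}, with the torus covariances in place of $\chi$,
whenever $F_S$ fits in the window. Normalize $\max_n|\gamma_n|=1$ and let
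$R\to\infty$ along a subsequence on which all these data converge. By
Lemma~\ref{l:corr}(ii), Eq.~\eqref{e:alg} holds in the limit with a nonzero
vector $\gamma$. Redefine $j$ as its last nonzero index. The third step used only
these properties, regularity and Lemma~\ref{l:corr}(ii), so it again gives a
contradiction. \qed

\section{Two facts about moments}\label{a:moments}

\emph{Gaps between nonzero cumulants.} Let $\rho_*$ not be a point mass. The
function $\E e^{z\xi}$ is entire and of exponential type. By Hadamard's theorem
it has a zero, since otherwise it would equal $e^{\kappa_1z}$. Let
$z_1,\dots,z_n$ be its distinct zeros of least modulus $r$, with multiplicities
$m_i$. Expanding its logarithmic derivative gives
\[
\frac{r^k\kappa_k}{(k-1)!}=-\sum_{i=1}^nm_i(r/z_i)^k+o(1).
\]
The Vandermonde matrix of the distinct unit complex numbers $r/z_i$ is
invertible. So among any $n$ consecutive values of $k$, the sum has modulus at
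least a fixed positive constant for at least one. For large $k$ there are
therefore no $n$ consecutive zero cumulants, and $q(\rho_*)$ is finite.

\emph{Proof of Eq.~\eqref{e:tail}.} Let $\lambda$ be the image of $\rho'-\rho$
under the increasing map $\xi\mapsto y=\tau/(2\delta)\in[-1,1]$. Its moments
$\lambda_k$ satisfy $\lambda_0=0$ and $a_k=2^k\delta^{2k-1}\lambda_k$. By
hypothesis there is a monic polynomial $P$ of degree $n\le p$, with all roots in
$[-1,1]$, such that $P\lambda$ has one sign. Write $y^k=PQ_k+T_k$ with
$\deg T_k<n$. The quotient $Q_k$ is a divided difference of $y^k$ of order $n$,
so $|Q_k|\le\binom kn\le2^k$ on $[-1,1]$. It follows that the coefficients of
$T_k$ are at most $C_p2^k$. Therefore
\[
|\lambda_k|\le2^k\Big|\int P\,d\lambda\Big|+\Big|\int T_k\,d\lambda\Big|
\le C_p2^k\max_{1\le i\le p}|\lambda_i|\le C_p2^k\delta^{1-2p}a,
\]
which is Eq.~\eqref{e:tail}.

\section{Proof of Theorem~\ref{t:trade}}\label{a:trade}

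\subsection{Two nearby distributions}

Let $k\ge M$ be an integer, to be chosen below, and let $h=\delta/(4k)$. Put mass
$2^{1-k}\binom ki$ at $\tau=ih$ for $0\le i\le k$. The masses with $k-i$ even
form a probability law $\pi_1$, and the others form a probability law $\pi_0$.
The mean value theorem for finite differences gives, for smooth real $\Psi$,
\begin{equation}\label{e:fd}
\int\Psi\,d(\pi_1-\pi_0)=Q\,\frac{\Psi^{(k)}(z)}{k!}
\quad\text{for some }z\in[0,\delta/4],\qquad
Q=2(h/2)^kk!\ge\Big(\frac\delta{8e}\Big)^k .
\end{equation}

For $s\in[0,1]$, draw independent variables $\zeta_e$ as follows. With
probability $1-\delta$, let $\zeta_e$ be $1-\delta$ times a sample of $\rho_*$.
With probability $\delta$, let $\zeta_e=\varphi(\tau)/\delta\in[0,\frac12]$,
where $\tau$ has law $(1-s)\pi_0+s\pi_1$. Put $\xi_e=\theta+\zeta_e$, with a
common shift $\theta\in[0,\delta]$. All these shapes lie in $\mathcal N$. We
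write $\E_s$ for the corresponding expectation.

For $z\in[0,\delta/4]$, Eq.~\eqref{e:phi} gives
$\varphi^{(k)}(z)/k!\ge[(1+u)^k-(1-u)^k]/(2k)\ge u$. Hence
\begin{equation}\label{e:gap}
\E_1K_e-\E_0K_e\ge\delta uQ .
\end{equation}

We now fix the shift. For fixed $\zeta$, the derivative of
$\sum_e\langle\sigma_e\rangle_K\in[0,N]$ in $\theta$ is
$\delta\sum_{e,f}\langle\sigma_e;\sigma_f\rangle_K$. Averaging over
$\theta\in[0,\delta]$ shows that some $\theta$ satisfies
\begin{equation}\label{e:heat}
\int_0^1\!ds\ \E_s\sum_{e,f}\langle\sigma_e;\sigma_f\rangle_K\le N\delta^{-2}.
\end{equation}

\subsection{The change in the student's mean}

In this appendix, $K^f$ has $\zeta_f$ reset to zero and
$t_f=\tanh(\delta\zeta_f)$. With $x_f$ and $\tau_f$ defined from these as in
Eq.~\eqref{e:tau}, Eq.~\eqref{e:single} still holds. Lemma~\ref{l:corr}(iii)
gives $|x_f|\le\omega$. For the snapshots $\sigma^1,\dots,\sigma^M$, define
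\[
\Phi_f(\tau)=\prod_{m=1}^M\frac{1+\tau(\sigma_f^m-u)}{1+\tau x_f},\qquad
\ell_f=\frac1{\Phi_f(\tau_f)}\int\Phi_f\,d(\pi_1-\pi_0).
\]
The quotient $\Phi_f(\tau)/\Phi_f(\tau_f)$ is the likelihood ratio for changing
$\tau_f$ to $\tau$. Therefore
\begin{equation}\label{e:score}
\langle\ell_f\rangle_K=0,\qquad
\frac d{ds}\E_s\hat K=\delta\,\E_s\Big[\hat K\sum_f\ell_f\Big].
\end{equation}

For small $\delta$ we have $\Phi_f(\tau_f)\ge2^{-M}$, and
$|\Phi_f(\tau)|\le(4/\omega)^M$ on the complex disk $|\tau|\le1/(2\omega)$.
Equation~\eqref{e:fd} and Cauchy's estimate with radius $1/(4\omega)$ give
\[
|\ell_f|\le\ell_*:=32^MQ\,(4\omega)^{k-M}.
\]
The joint law of two signs differs from the product of its marginals, in $\ell^1$
norm, by the absolute value of their covariance. For $M$ independent copies this
distance grows by a factor of at most $M$. Given $K$, the variable $\ell_f$ is a
centered function of $\sigma_f^1,\dots,\sigma_f^M$. Hence
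$|\langle\ell_e\ell_f\rangle_K|\le M\ell_*^2\langle\sigma_e;\sigma_f\rangle_K$.

In Eq.~\eqref{e:score} we may replace $\hat K$ by
$\hat K-\langle\hat K\rangle_K$. The Cauchy--Schwarz inequality and
Eq.~\eqref{e:heat} then give $|\E_1\hat K-\E_0\hat K|\le\sqrt{MN}\,W\ell_*$.
Comparing with Eq.~\eqref{e:gap},
\begin{equation}\label{e:final}
2B\ge Q\Big[\delta u-\sqrt N\,W\,64^M(4\omega)^{k-M}\Big].
\end{equation}

\subsection{Choice of the order}

Write $\max(1,\sqrt NW)=\delta^{-v}$ with $v\ge0$, and define $\varepsilon>0$ by
$(1+\varepsilon)^3=1+\eta$. Since $u\ge\tanh K_0$, we can choose $\delta_0$,
depending only on $K_0$ and $\eta$, so that $4\omega\le\delta^{1/(1+\varepsilon)}$
and $\delta^\varepsilon\le u/128$. Take
\[
k=M+\big\lceil(1+\varepsilon)(1+\varepsilon M+v)\big\rceil .
\]
The subtracted term in Eq.~\eqref{e:final} is then at most
$64^M\delta^{1+\varepsilon M}\le\delta u/2$. Hence
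$B\ge Q\delta u/4\ge\delta^{(1+\varepsilon)(k+1)}$. Finally,
$k+1\le(1+\varepsilon)^2(M+3+v)$, so $B\ge\delta^{(1+\eta)(M+3+v)}$. This is
Eq.~\eqref{e:trade}. \qed

\end{document}
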